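\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.3in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\eps}{\varepsilon}
\newcommand{\vopt}{v^{\rm opt}}
\newcommand{\tol}{{\rm tol}}
\newcommand{\trunc}[2]{[#1]^{\downarrow,#2}}

\title{Termination of Exact Alternating Maximization Is Undecidable for Sparse Best Rank-$1$ Approximation to Higher-Order Tensors}
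\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating maximization (AM), also called the tensor truncated power method, is a standard method for sparse tensor best rank-1 approximation. Mao and Yang gave four approximation algorithms to initialize it. The first one guarantees the ratio $1/\sqrt{r_1\cdots r_{d-1}}$, where $d$ is the order and the $r_j$ are the sparsity levels. We study what AM can add to this guarantee in the worst case, in exact arithmetic and without a cap on the number of iterations. For every $d\ge3$, all sufficiently large $r_j$, and every dimension that is large enough in terms of them, we construct a one-parameter family of rational tensors on which AM, started from any of the four algorithms, simulates a universal counter machine. While the machine runs, consecutive iterates are at least $1/4$ apart and the ratio is $O_d(1/\sqrt{r_1\cdots r_{d-1}})$. If it halts, the iterates converge to a global maximizer. Hence, for tensors of one fixed size, it is undecidable whether AM meets its stopping criterion, and its iteration count has no computable bound. Moreover, up to a factor depending only on $d$, no algorithm, however slow, has a better worst-case guarantee for estimating the limiting value of AM than the first initializer. In contrast, AM always stops on matrices and on tensors without sparsity constraints.
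\end{abstract}

\section{Introduction}

Sparse tensor decompositions are used to extract interpretable factors from multiway data \cite{allen,sun}. They are commonly computed one term at a time, each term being a sparse best rank-1 approximation (BR1Approx). This problem is NP-hard even without sparsity \cite{hillar}, and so it is usually treated in two stages. A cheap procedure finds a starting point, and alternating maximization (AM) then improves one factor at a time until the iterates stop moving.

For the first stage, Mao and Yang \cite{mao} designed four polynomial-time algorithms with approximation bounds, called Algorithms A--D. The only one of these bounds that is free of the dimension is the ratio $1/\sqrt{r_1\cdots r_{d-1}}$ of Algorithm A. They asked how the bounds can be improved, and they observed in experiments that such initializers lead AM to better solutions in fewer iterations. It is natural to look for a theorem behind this observation, for instance a bound on the number of iterations, or a better estimate of the value that AM will reach.

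The neighboring results are encouraging. For dense tensors, AM is the higher-order power method \cite{delathauwer}, whose iterates converge for almost all tensors by Wang and Chu \cite{wangchu}, and for all tensors by Uschmajew \cite{uschmajew}. For sparse matrix problems, truncated power iterations were analyzed by Yuan and Zhang \cite{yuan} and by Luss and Teboulle \cite{luss}. For sparse tensors, Sun et al.\ \cite{sun} proved recovery guarantees under a statistical model; see \cite{choo,lovig} for other algorithms in spiked models. On the negative side, Powell \cite{powell} showed that coordinate descent in three variables can cycle, although his functions are not multilinear, and Fahrbach and Ghadiri \cite{fahrbach} constructed tight examples for HOSVD and higher-order orthogonal iteration. The $k$-means method can need exponentially many iterations \cite{vattani}, and predicting its output is PSPACE-complete \cite{roughgarden}, but it always terminates. We know of no earlier worst-case lower bound on the iteration count of AM for sparse tensor BR1Approx.

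We show that, in exact arithmetic, no computable upper bound exists. For every order $d\ge3$, all large sparsity levels, and every dimension that is large in terms of them, AM initialized by any of Algorithms A--D can simulate a universal machine (Theorem \ref{th:main}). Its approximation ratio stays within a constant factor, depending on $d$, of the bound of Algorithm A for as long as the machine runs, and tends to $1$ if the machine halts. Thus termination is undecidable, and the bound of Algorithm A has the best order that any computable estimate of the limiting value can have (Corollary \ref{cor:undecidable}). Note that the global optimum itself is computable. Both sparsity and order at least three are needed for non-termination (Propositions \ref{prop:dense} and \ref{prop:matrix}).

Two general ideas are borrowed. Storing the memory of a machine in real coordinates is standard in undecidability proofs for piecewise affine systems \cite{koiran,blondel}. Driving a system that has an energy function by a dominant clock appears in the work of Orponen and \v{S}\'{\i}ma on Hopfield networks \cite{orponen,sima}, where the clock runs for a bounded time. The main new ingredient is a clock of fixed size that runs forever inside AM, although the objective never decreases.

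Sect.~\ref{sec:model} recalls the model and the algorithms. Sect.~\ref{sec:construction} constructs the tensors and proves the main theorem. Sect.~\ref{sec:termination} derives its consequences and treats the cases in which AM stops, and Sect.~\ref{sec:conclusions} concludes.

\section{Sparse Tensor Best Rank-1 Approximation and Alternating Maximization}\label{sec:model}

We mostly follow the notation of \cite{mao}. The symbols $\circ$ and $\oplus$ stand for the outer product and the block diagonal sum, $\be_i$ is a standard basis vector, $\mathbf 1$ is an all-one vector, and $\|\bx\|_0$ counts the nonzero entries of $\bx$. For a nonzero $\A\in\R^{n_1\times\cdots\times n_d}$ write $\A\bx_1\cdots\bx_d=\langle\A,\bx_1\circ\cdots\circ\bx_d\rangle$. If some vectors are omitted, the corresponding modes are left uncontracted. The problem is
\begin{equation}\label{prob}
\boxed{\ \vopt=\max\ \A\bx_1\cdots\bx_d\quad{\rm s.t.}\quad\|\bx_j\|=1,\ \|\bx_j\|_0\le r_j,\ 1\le j\le d.\ }
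\end{equation}
The truncation $\trunc{\mathbf a}{r}$ retains the $r$ entries of $\mathbf a$ of largest magnitude and sets the others to zero. As in \cite{mao}, ties are resolved in favor of smaller indices. Put $P_r(\mathbf a)=\trunc{\mathbf a}{r}/\|\trunc{\mathbf a}{r}\|$ for $\mathbf a\neq0$. This vector maximizes $\mathbf a^\top\bx$ over the unit vectors with at most $r$ nonzero entries. One iteration, or \emph{sweep}, of AM is
\begin{equation*}
\boxed{\ {\rm(AM)}\qquad\bx_j^{k+1}=P_{r_j}\big(\A\bx_1^{k+1}\cdots\bx_{j-1}^{k+1}\bx_{j+1}^k\cdots\bx_d^k\big),\quad j=1,\ldots,d.\ }
\end{equation*}
The objective never decreases. Hence AM is well-defined from any feasible point with positive value, and its values have a limit $v^\infty\le\vopt$. Given $\tol>0$, we say that AM \emph{stops} at the first $k$ with
\begin{equation}\label{eq:stop}
\max\nolimits_j\|\bx_j^{k+1}-\bx_j^k\|\le\tol .
\end{equation}
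This is the criterion of \cite{mao}, where $\tol=10^{-5}$, with the additional cap of $2000$ iterations removed. All arithmetic is exact.

The four initializers of \cite{mao} are as follows.
\begin{itemize}
\item \emph{Algorithm A} finds the fiber $\A(\bar i_1,\ldots,\bar i_{d-1},:)$ whose truncation to $r_d$ entries is longest, and applies $P_{r_d}$ to it to get $\bx_d^0$. It then sets $\bx_j^0=P_{r_j}(\A\be_{\bar i_1}\cdots\be_{\bar i_{j-1}}\bx^0_{j+1}\cdots\bx_d^0)$ for $j=d-1,\ldots,1$.
\item \emph{Algorithm B} finds the matrix $\A(\bar i_1,\ldots,\bar i_{d-2},:,:)$ of largest spectral norm, and applies $P_{r_d}$ to a leading right singular vector to get $\bx^0_d$. It continues as Algorithm A does.
\item \emph{Algorithms C and D} set $\bx_j^0=P_{r_j}(A_j\bw_j)$ for $j=1,\ldots,d-1$, where $A_j$ is the unfolding of $\A\bx_1^0\cdots\bx^0_{j-1}$ with rows indexed by mode $j$. The unit vector $\bw_j$ is a leading right singular vector of $A_j$ in Algorithm C, and the normalized longest row of $A_j$ in Algorithm D. Both end with $\bx_d^0=P_{r_d}(\A\bx_1^0\cdots\bx_{d-1}^0)$.
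\end{itemize}
Each of them returns a point with positive value $v^0$. For Algorithm A, \cite[Theorem 3.2]{mao} states that $v^0\ge\vopt/\sqrt{r_1\cdots r_{d-1}}$, and therefore
\begin{equation}\label{eq:boundA}
v^0\le v^\infty\le\sqrt{r_1\cdots r_{d-1}}\;v^0 .
\end{equation}

In what follows, a \emph{slice} is a subtensor $\A(i,:,\ldots,:)$. Its \emph{score} is its multilinear form evaluated at the current vectors of modes $2,\ldots,d$. Thus a sweep begins by retaining the $r_1$ slices whose scores have the largest magnitude.

\section{Worst-Case Tensors and Lower Bounds}\label{sec:construction}

A \emph{two-counter machine} has two nonnegative integer counters and a finite list of commands of three types. An \emph{increase} adds one to a given counter and passes to a given command. A \emph{test} passes to one given command if a given counter is zero; otherwise it subtracts one from that counter and passes to another given command. The third type is \emph{halt}. We need the following classical fact.

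\begin{theorem}[Minsky {\cite[Chapter 14]{minsky}}]\label{th:minsky}
There is a two-counter machine for which it is undecidable, given an integer $N\ge0$, whether the machine halts when started with the counters $(N,0)$.
\end{theorem}

Fix such a machine, and let $T(N)\in\{0,1,\ldots,\infty\}$ be the number of increases and tests that it performs on input $N$. Quantities that depend only on this machine are regarded as constants.

The plan is to keep AM near a point at which many slices, one for each instruction of a program, have the same score. Small perturbations of the other factors decide which of them is retained, and the retained slice in turn acts on the perturbations. Three perturbations of very different sizes will hold a clock, the current instruction, and the counters.

\subsection{The clock}\label{sec:clock}

Let $d=3$ for now, and denote the vectors of modes 2 and 3 by $\by=(\bar y,\bv)$ and $\bz=(\bar z,\bw)$, where $\bar y,\bar z$ are scalars. The first four entries of $\bv$ are called $v_*,v_0,v_1,v_2$, and the first three entries of $\bw$ are called $w_0,w_1,w_2$. These seven numbers form the \emph{clock}, and their numerical subscripts are read in $\mathbb Z_3$. Given $\rho>0$, put $h=2\rho^2$. The six \emph{carriers} are the slices with the bilinear forms
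\begin{equation}\label{eq:carriers}
2\bar y\bar z\pm\rho\,(v_\psi\bar z+\bar y w_\psi),\qquad\psi\in\mathbb Z_3 .
\end{equation}
Positive rescaling of $\by$ and $\bz$ does not affect a sweep, so we may take $\bar y=\bar z=1$. The carriers then have the scores $2\pm\rho u_\psi$, where $u_\psi=v_\psi+w_\psi$. Let $\bu$ be the vector that has $u_\psi$ in the position of $v_\psi$, or of $w_\psi$ according to the mode, and zeros elsewhere.

\begin{lemma}\label{lem:sweep}
Suppose that a sweep from $\by=(1,\bv)$, $\bz=(1,\bw)$ retains exactly $\nu$ copies of each carrier and $\ell$ copies of a slice $1\oplus B$, and that modes 2 and 3 are not truncated. Put $t=(\ell/\nu)(1+\bv^\top B\bw)$ and
\begin{equation}\label{eq:sweep}
\begin{aligned}
a&=24+t+h\,\bu^\top\bw, &\qquad\bv^+&=(tB\bw+h\bu)/a,\\
a'&=24+t+h\,\bu^\top\bv^+, &\bw^+&=(tB^\top\bv^++h\bu)/a'.
\end{aligned}
\end{equation}
If $a,a'>0$, then the sweep returns positive multiples of $(1,\bv^+)$ and $(1,\bw^+)$.
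\end{lemma}
\begin{proof}
Add the retained slices, each weighted by its score, and divide by $\nu$. The terms linear in $\rho$ cancel within each pair of carriers, and the result is the matrix
\[
\begin{bmatrix}24+t&h\bu^\top\\ h\bu&tB\end{bmatrix}.
\]
It maps $(1,\bw)$ to $a\,(1,\bv^+)$, and its transpose maps $(1,\bv^+)$ to $a'(1,\bw^+)$.
\end{proof}

For a \emph{phase} $\phi\in\mathbb Z_3$ define
\[
q_\phi=(v_*+v_{\phi+2})\,w_\phi,\qquad
\bc_\phi=(v_*,\ v_\phi,v_{\phi+1},v_{\phi+2},\ w_\phi,w_{\phi+1},w_{\phi+2}),
\]
and let $Q_\phi$ be the $4\times3$ matrix of the bilinear form $14h\,q_\phi$. Put
\[
\bc^*=(14,\ 4,15,2,\ 4,1,2),\qquad\|\bc^*\|^2=462 .
\]
The next lemma says that, near the direction $\bc^*$, using one phase makes the next phase the most attractive.

\begin{lemma}\label{lem:clock}
There are a rational $\rho\in(0,\frac12]$, a number $\theta\in(0,\frac1{10}]$, and a cone $\mathcal K\ni\bc^*$ of vectors with positive entries, such that the following hold whenever $\bc_\phi\in\mathcal K$.
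\begin{enumerate}
\item[(i)] $q_\phi\ge q_\psi+\|\bc_\phi\|^2/100$ for both $\psi\ne\phi$.
\item[(ii)] If $B=Q_\phi\oplus B'$ in \eqref{eq:sweep} and $|t-1|,|a-25|,|a'-25|\le\theta$, then the new clock satisfies $\bc^+_{\phi+1}\in\mathcal K$ and $\frac h{10}\|\bc_\phi\|\le\|\bc^+_{\phi+1}\|\le\|\bc_\phi\|$.
\end{enumerate}
\end{lemma}
\begin{proof}
By cyclic symmetry let $\phi=0$. Then \eqref{eq:sweep} gives
\begin{align*}
(v_*^+,v_1^+,v_2^+,v_0^+)&=\tfrac ha\,(14tw_0,\ u_1,\ u_2+14tw_0,\ u_0),\\
(w_1^+,w_2^+,w_0^+)&=\tfrac h{a'}\,\big(u_1,\ u_2,\ u_0+14t(v_*^++v_2^+)\big).
\end{align*}
Thus $\bc_1^+=\frac h{25}M(t,a,a',h)\,\bc_0$ for a $7\times7$ matrix that depends continuously on its four arguments. The matrix $M=M(1,25,25,0)$ acts by
\[
M\bc_0=(14w_0,\ u_1,\,u_2+14w_0,\,u_0,\ u_1,\,u_2,\,u_0).
\]
At $\bc^*$ we have $(u_0,u_1,u_2)=(8,16,4)$, and so $M\bc^*=4\bc^*$. The map $M$ factors through the four numbers $(u_0,u_1,u_2,w_0)$, which it sends to $(2u_1,\,2u_2+14w_0,\,2u_0,\,u_1)$. Its characteristic polynomial is therefore
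\[
\lambda^4(\lambda^3-14\lambda-8)=\lambda^4(\lambda-4)(\lambda^2+4\lambda+2).
\]
The eigenvalue $4$ is simple, and the others have modulus at most $2+\sqrt2<3.5$. Hence $\bc^*$ has an $M$-invariant complement $E$ with a norm $|\cdot|$ such that $|M\mathbf g|\le3.5|\mathbf g|$ on $E$. For $\gamma>0$ let
\[
\mathcal K=\{s(\bc^*+\mathbf g):\ s>0,\ \mathbf g\in E,\ |\mathbf g|\le\gamma\}.
\]
At $\bc^*$ we have $(q_0,q_1,q_2)=(64,18,58)$, and $64-58>462/100$. So, for small $\gamma$, all $\bc\in\mathcal K$ are positive, satisfy (i), and satisfy $3<\|M\bc\|/\|\bc\|<5$. Moreover, $M$ maps $\mathcal K$ into its interior. Since $\mathcal K$ has a compact base, the last two properties persist for all matrices near $M$. Taking $\rho$ and $\theta$ small gives (ii).
\end{proof}

\begin{remark}
The clock alone already prevents convergence. Take the $9\times5\times4$ tensor whose slices are the six carriers and the three matrices $1\oplus Q_\phi$, let $(r_1,r_2,r_3)=(7,5,4)$, and start with $\bar y=\bar z=1$ and $\bc_0=\eps\bc^*$ for a small $\eps>0$. By Lemmas \ref{lem:sweep} and \ref{lem:clock}, AM retains the three phases in turn forever, each with weight close to $1/5$.
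\end{remark}

\subsection{The program}\label{sec:program}

We rewrite the machine as a finite directed graph whose vertices are called \emph{instructions}. An instruction $i$ has a phase $\phi(i)\in\mathbb Z_3$, a multiplier $\mathbf b_i\in(0,2]^3$, and one or two successors, all of phase $\phi(i)+1$. It is \emph{idle} if $\mathbf b_i=\mathbf 1$. A multiplier is written by listing the entries that may differ from one; for example, $[l:2]$ has $2$ in position $l$.

Each command is replaced by the instructions in Table \ref{tab:program}, with arcs running from left to right. The two branches of a test share their first instruction. An instruction of phase 2 leads to the first instruction of the next command, with one exception: the three instructions of the halt command, which we may assume to be unique, form a cycle. We call these three \emph{final}. The input row leads to the initial command of the machine, and it is preceded by one more idle instruction $i_0$ of phase 2.

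\begin{table}[htbp]
\centering
\caption{Multipliers of the instructions. Here $l\in\{1,2\}$ is the counter concerned.}\label{tab:program}
\smallskip
\begin{tabular}{lccc}
\toprule
 & Phase 0 & Phase 1 & Phase 2\\
\midrule
input & $[1:2^{-N}]$ & $\mathbf 1$ & $\mathbf 1$\\[2pt]
increase & $[l:\frac12]$ & $\mathbf 1$ & $\mathbf 1$\\[2pt]
test, zero branch & $\mathbf 1$ & $[l:2,\ 3:\frac12]$ & $[l:\frac12,\ 3:2]$\\[2pt]
test, positive branch & (shared) & $\mathbf 1$ & $[l:2]$\\[2pt]
halt & $\mathbf 1$ & $\mathbf 1$ & $\mathbf 1$\\
\bottomrule
\end{tabular}
\end{table}

The program starts at $i_0$ with the memory $\mathbf m=\mathbf 1\in\R^3$. Executing an instruction $i$ multiplies each $m_l$ by $b_{i,l}^2$. When there are two successors, the program moves to the successor $j$ with the larger value of $\sum_l b_{j,l}m_l^2$.

\begin{proposition}\label{prop:program}
The run $i_0,i_1,i_2,\ldots$ of the program meets no tie, and $i_k$ is final if and only if $k\ge3T(N)+4$.
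\end{proposition}
\begin{proof}
We claim that between two commands $m_l/m_3=4^{-c_l}$ for $l=1,2$, where $c_l$ is the value of counter $l$. The input row establishes this, and an increase preserves it. At a test, the value for the zero branch minus the value for the positive branch is $m_l^2-m_3^2/2$. This is positive if $c_l=0$ and negative if $c_l\ge1$, so the correct branch is taken. The zero branch leaves $\mathbf m$ unchanged, and the positive branch multiplies $m_l$ by $4$. The input row and each increase or test take three instructions.
\end{proof}

\subsection{The third-order tensor}\label{sec:core}

Let $\bp_i$ be the 0-1 vector, indexed by the arcs of the program, that marks the arcs entering or leaving $i$. Every arc raises the phase by one. Therefore, if $\phi(j)=\phi(i)+1$, then
\begin{equation}\label{eq:incidence}
\bp_i^\top\bp_j=1\ \text{ if $j$ is a successor of $i$},\qquad\bp_i^\top\bp_j=0\ \text{ otherwise}.
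\end{equation}
Take $\rho$ from Lemma \ref{lem:clock}, and fix a rational $\beta>0$ with $\beta\le h/10$, $\beta\le1/900$, and $\beta\|\bp_i\|^2\le1$ for all $i$. For a large parameter $\Gamma$ define
\begin{equation}\label{eq:Bi}
B_i=Q_{\phi(i)}\ \oplus\ \beta\,\bp_i\bp_i^\top\ \oplus\ \beta^3{\rm diag}(\mathbf b_i)\ \oplus\ \mu_i,
\qquad
\mu_i=\begin{cases}\Gamma,&i\text{ final},\\ \beta^3,&\text{otherwise}.\end{cases}
\end{equation}
Accordingly, $\bv$ and $\bw$ consist of the clock, a \emph{program block} $\bv^{\rm p},\bw^{\rm p}$, a \emph{memory block} $\bv^{\rm m},\bw^{\rm m}\in\R^3$, and a scalar \emph{escape block} $v^{\rm e},w^{\rm e}$.

Given a large $r_1$, put $\nu=\lfloor r_1/7\rfloor$. The \emph{core tensor} $\mathcal C$ has the following slices:
\begin{itemize}
\item $\nu$ copies of each carrier;
\item $r_1$ copies of $1\oplus B_i$ for each instruction $i$ that is not final;
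\item $\lfloor r_1/3\rfloor$ or $\lceil r_1/3\rceil$ copies of $1\oplus B_i$ for each final $i$, so that there are exactly $r_1$ final slices.
\end{itemize}
For a small $\eps>0$, the starting vectors $\by^*=(1,\bv)$ and $\bz^*=(1,\bw)$ are given by
\begin{equation}\label{eq:start}
\bc_0=\eps\bc^*,\qquad\bv^{\rm p}=\bw^{\rm p}=\eps^2\bp_{i_0},\qquad\bv^{\rm m}=\bw^{\rm m}=\eps^3\mathbf 1,\qquad v^{\rm e}=w^{\rm e}=\eps^3/\Gamma .
\end{equation}
Later, one place in the support of $\bx_1$ may be taken by a slice outside $\mathcal C$. We therefore define a \emph{core run} to be a run of AM on $\mathcal C$ from the normalizations of $\by^*,\bz^*$, in which modes 2 and 3 are not truncated, and mode 1 is truncated to $r_1$ or $r_1-1$ entries, the choice being arbitrary in each sweep. The sweeps are numbered from one.

\begin{proposition}\label{prop:core}
Let $\eps$ be sufficiently small, and let $r_1$ and $\Gamma$ be sufficiently large in terms of $\eps$, with thresholds that do not depend on $N$. Then every core run has the following properties, where scores are taken at unit vectors.
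\begin{enumerate}
\item[(i)] In every sweep, each final slice has score at least $1/2$.
\item[(ii)] In each sweep $k\le3T(N)+4$, all scores have magnitude at most $3$. The new vector of mode 1 is supported on the carriers and on copies of instruction $i_k$, and its part on the latter has squared norm at least $1/30$.
\item[(iii)] If $T(N)<\infty$, then the vectors of modes 2 and 3 converge to the basis vectors of the escape block.
\end{enumerate}
\end{proposition}
\begin{proof}
Implied constants do not depend on $N,k,\eps,r_1,\Gamma$. In Steps 1--3 we scale the vectors so that $\bar y=\bar z=1$. Call the state after $k$ sweeps \emph{good} if:
\begin{enumerate}
\item[(a)] $\bc_{\phi(i_k)+1}$ lies in $\mathcal K$, and its norm lies in $[\eps\beta^k,22\eps]$.
\item[(b)] $\bv^{\rm p}=\sigma\bp_{i_k}$ and $\bw^{\rm p}=\sigma'\bp_{i_k}$ with $\sigma,\sigma'\in[\eps^2\beta^{3k},\eps^2\beta^k]$.
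\item[(c)] The entries of $\bv^{\rm m},\bw^{\rm m}$ lie in $(0,\eps^3\beta^{3k}]$, and $\bw^{\rm m}$ is proportional to the memory $\mathbf m$ after the execution of $i_k$. If $i_k$ is idle, then so is $\bv^{\rm m}$.
\item[(d)] $v^{\rm e},w^{\rm e}>0$. If $i_k$ is not final, both are at most $\eps^3\beta^{3k}/\Gamma$. If $i_k$ is final, then $\Gamma/30\le w^{\rm e}/v^{\rm e}\le\Gamma/20$.
\end{enumerate}
The state \eqref{eq:start} is good for $k=0$. Write $Z=\Gamma v^{\rm e}w^{\rm e}$.

\emph{Step 1: in a good state, $i_{k+1}$ has a strictly larger score than every other instruction.}
The score of an instruction $j$ is
\[
1+14h\,q_{\phi(j)}+\beta\sigma\sigma'(\bp_{i_k}^\top\bp_j)^2+\beta^3\sum\nolimits_l b_{j,l}v^{\rm m}_lw^{\rm m}_l+\mu_jv^{\rm e}w^{\rm e},
\]
and all terms are nonnegative. First ignore the escape term. By (a) and Lemma \ref{lem:clock}(i), the clock term favors the phase $\phi(i_k)+1$ by at least $0.14h\eps^2\beta^{2k}$, while the program and memory terms are $O(\eps^4\beta^{2k})$. Within that phase the clock terms are equal. By (b) and \eqref{eq:incidence}, the program term favors the successors of $i_k$ by at least $\eps^4\beta^{6k+1}$, while the memory terms are $O(\eps^6\beta^{6k})$. If $i_k$ has two successors, then their program terms are equal and $i_k$ is idle. By (c), their memory terms are then a common positive multiple of $\sum_lb_{j,l}m_l^2$, which favors $i_{k+1}$.

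Now restore the escape term. If $i_k$ is not final, this term is at most $\eps^6\beta^{6k}$, and it is the same for the two branches of a test. If $i_k$ is final, then so is $i_{k+1}$, and no instruction has a larger escape term. In both cases the conclusion stands.

\emph{Step 2: a good state with $Z\le\eps$ is followed by a good state.}
The carriers have scores $2+O(\eps)$ and the instructions have scores $1+O(\eps)$. Every instruction has at least $\nu+6$ copies. By Step 1, the sweep retains all carriers and $\ell$ copies of $i_{k+1}$, where $\nu-1\le\ell\le\nu+6$. Their share of the squared norm is $1/25+O(\eps+1/\nu)$, so the assertions of (ii) hold for this sweep.

In Lemma \ref{lem:sweep}, the numbers $t-1$, $a-25$, $a'-25$ are $O(\eps+1/\nu)$, and hence at most $\theta$ in magnitude. Lemma \ref{lem:clock}(ii) gives (a). Moreover, $\tau=t/a$ and $\tau'=t/a'$ lie in $[\frac1{30},\frac1{20}]$. The vector $\bu$ vanishes outside the clock. With $j=i_{k+1}$, formulas \eqref{eq:sweep} and \eqref{eq:incidence} therefore show that the new program block is $\sigma^+\bp_j$, $\sigma'^+\bp_j$, and that
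\begin{align*}
\sigma^+&=\tau\beta\sigma', & \sigma'^+&=\tau'\beta\|\bp_j\|^2\sigma^+,\\
(v^{\rm m}_l)^+&=\tau\beta^3b_{j,l}\,w^{\rm m}_l, & (w^{\rm m}_l)^+&=\tau'\beta^3b_{j,l}\,(v^{\rm m}_l)^+,\\
(v^{\rm e})^+&=\tau\mu_jw^{\rm e}, & (w^{\rm e})^+&=\tau'\mu_j(v^{\rm e})^+ .
\end{align*}
By the choice of $\beta$, both $\sigma^+$ and $\sigma'^+$ lie in $[\beta^3\sigma',\beta\sigma']$, which gives (b). The second line gives (c), and the third gives (d).

\emph{Step 3: the run up to the first good state with $Z>\eps$.}
If $i_k$ is not final, then (d) implies $Z\le\eps$. So Step 2 and Proposition \ref{prop:program} prove (ii).

In a good state we have $\|\by\|\|\bz\|\le2+Z$. This is clear if $i_k$ is not final, and otherwise it follows from $(v^{\rm e})^2\le(w^{\rm e})^2\le Z/20$. Each final slice has score at least $1+Z$ before normalization. Hence (i) holds in every sweep that starts from a good state. This completes the proof if $T(N)=\infty$.

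Let $T(N)<\infty$. Each sweep of Step 2 that executes a final instruction multiplies $w^{\rm e}$ by at least $(\Gamma/30)^2>1$. Since $Z\ge20(w^{\rm e})^2$ afterwards, the run reaches a good state with $i_k$ final and $Z>\eps$. In this state $(w^{\rm e})^2\ge Z/30>\eps/30$.

\emph{Step 4: escape.}
Every slice has the form $C'\oplus\mu$, where $\mu\ge0$ is its escape entry and the spectral norm of $C'$ is at most a constant $D\ge1$. For a vector of mode 2 or 3, let its \emph{tilt} be its escape entry divided by the norm of its other entries; the value $+\infty$ is allowed. Suppose that the retained scores are positive, and that final slices contribute at least a fraction $\alpha$ of their sum. Then the tilt of the new $\by$ is at least $\alpha\Gamma/D$ times the tilt of $\bz$, and the tilt of the new $\bz$ is at least $\alpha\Gamma/D$ times that of the new $\by$.

Consider the sweep from the state reached in Step 3. There the tilt of $\bz$ is at least $\frac12\sqrt{\eps/30}$. By Step 1, the final instruction $i_{k+1}$ has the largest score $g\ge1$ among the instructions, and all scores lie in $(0,3g]$. Only carriers can outrank $i_{k+1}$, so at least $\nu-1\ge r_1/10$ of its copies are retained. Thus we may take $\alpha=1/30$, and for large $\Gamma$ both new tilts are at least one.

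Whenever both tilts are at least one, the final slices have scores at least $\Gamma/2-D>D$ at the unit vectors, while all other scores have magnitude at most $D$. So (i) holds, only final slices are retained, and we may take $\alpha=1$. The tilts therefore tend to infinity, which proves (iii).
\end{proof}

\subsection{General order and the four initializers}\label{sec:general}

We now embed $\mathcal C$ in a tensor of order $d\ge3$ and add slices that steer all four initializers to the starting point \eqref{eq:start}. The parameters are chosen in the following order. First, $\eps$ is a small rational number depending on $d$. Next, $r_1,\ldots,r_d$ are any integers that are large in terms of $\eps$ and $d$. Finally, $n$ is large in terms of all of these.

Let $n'_2,n'_3$ be the dimensions of $\mathcal C$ in modes 2 and 3, which are constants. Regard $\mathcal C$ as a tensor of order $d$ with $n'_j=1$ for $j\ge4$. For $j\ge2$, let $\nu_j$ be the largest perfect square with $n'_j\nu_j\le r_j-1$. Let $J_j:\R^{n'_j}\to\R^n$ be the isometry that repeats every entry $\nu_j$ times, divides by $\sqrt{\nu_j}$, and appends zeros. We call the first $n'_j\nu_j$ positions of mode $j$ the \emph{core positions}. Put
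\begin{equation}\label{eq:Gamma}
\kappa=\eps^d\lfloor\sqrt{r_1}\rfloor,\qquad\Gamma=\frac\kappa2\sqrt{\nu_2\cdots\nu_{d-1}} .
\end{equation}
For large $r_j$ we have $\kappa>1$, $\Gamma>2\kappa$, and
\begin{equation}\label{eq:Gammalarge}
\Gamma\ge c_d\sqrt{r_1\cdots r_{d-1}}
\end{equation}
with $c_d>0$ depending only on $d$. In particular, Proposition \ref{prop:core} applies, and every slice of $\mathcal C$ has spectral norm at most $\Gamma$. Define
\[
\bs_2=J_2\by^*+\eps\be_n,\qquad\bs_3=J_3\bz^*+\eps\be_n,\qquad\bs_j=J_j1+\eps\be_n\quad(j\ge4),
\]
\[
\mathbf f=2\be_n+\sum_{\max_jr_j<i<n}\be_i,\qquad\eta=\frac{\eps^{d-1}}{20\prod_{j=2}^d(2r_j)} .
\]

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\textbf{The tensor} $\A_N\in\R^{n\times\cdots\times n}$. Its nonzero slices are:
\begin{enumerate}
\item the \emph{core slices}, which are the slices of $\mathcal C$, in their order, mapped by $J_2,\ldots,J_d$;
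\item $r_1$ \emph{start slices}, each equal to $\frac1{10}\,\bs_2\circ\cdots\circ\bs_d$;
\item one \emph{spike slice} $\kappa\,\be_n\circ\cdots\circ\be_n$;
\item one \emph{wide slice} $\eta\,\mathbf f\circ\cdots\circ\mathbf f$.
\end{enumerate}
\end{minipage}}
\medskip

The input $N$ occurs only in one multiplier of Table \ref{tab:program}. Hence $\A_N=\A'+2^{-N}\A''$ for two fixed rational tensors $\A',\A''$. We have $\|\bs_j\|=1+O(\eps^2)$, and $|\mathbf f^\top\bx_j|\le2\sqrt{r_j}$ for feasible $\bx_j$. So at every feasible point,
\begin{equation}\label{eq:smallscores}
|\text{score of a start slice}|\le\frac15,\qquad
|\text{score of the wide slice}|\le\frac{\eps^{d-1}}{20\sqrt{r_2\cdots r_d}} .
\end{equation}

\begin{lemma}\label{lem:opt}
The optimal value of \eqref{prob} for $\A_N$ is $\vopt=\sqrt{r_1}\,\Gamma$.
\end{lemma}
\begin{proof}
At a feasible point every score has magnitude at most $\Gamma$, so $\vopt\le\sqrt{r_1}\,\Gamma$. Take the images of the escape basis vectors in modes 2 and 3, and $J_j1$ in the modes $j\ge4$. Then all $r_1$ final slices have score $\Gamma$, which gives equality.
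\end{proof}

\begin{lemma}\label{lem:init}
Let $n$ be sufficiently large, independently of $N$. For each of Algorithms A--D applied to $\A_N$ and each $j\ge2$, the vector $\bx_j^0$ vanishes on the core positions, and $|\be_n^\top\bx_j^0|\ge1/\sqrt{r_j}$.
\end{lemma}
\begin{proof}
A mode-$d$ fiber in a core slice has norm at most $\Gamma/\sqrt{\nu_2\cdots\nu_{d-1}}=\kappa/2$. By \eqref{eq:smallscores}, the truncated fibers of the start slices and of the wide slice have norm less than $1<\kappa$. So Algorithm A selects the nonzero fiber of the spike slice, and returns $\bx_j^0=\be_n$ for $j\ge2$.

For the other algorithms, let $o(1)$ denote a term whose Euclidean or Frobenius norm tends to zero as $n\to\infty$, uniformly in $N$. We show that
\begin{equation}\label{eq:nearf}
\bx_j^0=\pm P_{r_j}(\mathbf f+o(1)),\qquad2\le j\le d .
\end{equation}
This suffices, because $\mathbf f$ vanishes on the core positions, has more than $r_j$ entries equal to $1$, and has the entry $2$ in position $n$ only.

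As $n\to\infty$, we have $\|\mathbf f\|\to\infty$, while the part of $\A_N$ outside the wide slice has bounded Frobenius norm. Hence Algorithm B selects a matrix inside the wide slice. That slice has rank one, and \eqref{eq:nearf} follows.

For the same reason, in Algorithms C and D the vector $\bx_1^0$ is, up to sign and $o(1)$, the basis vector of the wide slice. Therefore, for $j=2$,
\begin{equation}\label{eq:contracted}
\A_N\bx_1^0\cdots\bx_{j-1}^0=\eta_j\,\mathbf f\circ\cdots\circ\mathbf f+o(1),\qquad|\eta_j|\ge\eta/2 .
\end{equation}
Suppose that \eqref{eq:contracted} holds for some $j\le d-1$. Then $A_j=\eta_j\mathbf f\mathbf F^\top+o(1)$, where $\mathbf F$ is the vectorized outer product of $d-j$ copies of $\mathbf f$. Both a leading right singular vector and the normalized longest row of such a matrix equal $\pm\mathbf F/\|\mathbf F\|+o(1)$. So $A_j\bw_j$ is a nonzero multiple of $\mathbf f+o(1)$, and \eqref{eq:nearf} holds for $j$. It follows that $|\mathbf f^\top\bx_j^0|\ge1$, which gives \eqref{eq:contracted} for $j+1$. Finally, \eqref{eq:contracted} for $j=d$ gives \eqref{eq:nearf} for $j=d$.
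\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:main}
For every $d\ge3$ there are constants $r_0$ and $C$, depending only on $d$, with the following property. Let $r_1,\ldots,r_d\ge r_0$, and let $n$ be sufficiently large in terms of them. Run AM in exact arithmetic on the rational tensor $\A_N=\A'+2^{-N}\A''$, starting from the output of any of Algorithms A--D. Then, for every integer $N\ge0$:
\begin{enumerate}
\item[(i)] For all integers $k$ with $0\le k\le T(N)$,
\[
\max_j\|\bx_j^{k+1}-\bx_j^k\|\ge\frac14
\qquad\text{and}\qquad
\A_N\bx_1^k\cdots\bx_d^k\le\frac{C\,\vopt}{\sqrt{r_1\cdots r_{d-1}}} .
\]
\item[(ii)] If $T(N)<\infty$, then the sequence $(\bx_1^k,\ldots,\bx_d^k)$ converges to a global maximizer of \eqref{prob}.
\end{enumerate}
\end{theorem}
\begin{proof}
Negating $\bx_1^0$ and one other $\bx_j^0$ negates these two factors in all iterates and changes nothing else. So we may assume that $\be_n^\top\bx_j^0>0$ for $j\ge2$.

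\emph{The first sweep.} Put $\chi=\prod_{j\ge2}\be_n^\top\bx_j^0$. By Lemma \ref{lem:init}, $\chi\ge1/\sqrt{r_2\cdots r_d}$, the core slices have score $0$, the start slices have score $\eps^{d-1}\chi/10$, and the spike slice has score $\kappa\chi$. By \eqref{eq:smallscores}, the sweep retains the spike slice and $r_1-1$ start slices. Hence $\A_N\bx_1^1$ is a positive multiple of
\[
\bs_2\circ\cdots\circ\bs_d+\omega\,\be_n\circ\cdots\circ\be_n,\qquad
\omega=\frac{100\kappa^2}{(r_1-1)\eps^{d-1}}\le200\eps^{d+1}.
\]
During this sweep the current vector of every mode $l\ge2$ satisfies $\bs_l^\top\bx_l\ge\eps\,\be_n^\top\bx_l>0$. Consequently $\bx_j^1$ is a positive multiple of $\bs_j+\omega_j\be_n$, where $0\le\omega_j\le\omega/\eps^{d-2}\le\eps$. This vector has at most $r_j$ nonzero entries, so truncation does not alter it.

\emph{The later sweeps.} We claim that there is a core run such that, for all $k\ge1$ and $j\ge2$,
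\begin{equation}\label{eq:lift}
\bx_j^k=\sqrt{1-\xi_{j,k}^2}\;J_j\hat\bx_j^{k-1}+\xi_{j,k}\,\be_n,\qquad|\xi_{j,k}|\le2\eps .
\end{equation}
Here $\hat\bx_j^{k-1}$ is the unit vector of mode $j$ after $k-1$ sweeps of the core run, and it is the scalar $1$ for $j\ge4$. The case $k=1$ was just proved.

Assume \eqref{eq:lift} for $k$. The scores of the core slices are their scores in sweep $k$ of the core run, times a common factor in $[\frac12,1]$. By Proposition \ref{prop:core}(i), at least $r_1$ of them are at least $1/4$. So, by \eqref{eq:smallscores}, no start slice is retained, and neither is the wide slice. The sweep retains either the leading $r_1$ core slices, or the spike slice and the leading $r_1-1$ core slices. Both choices are allowed in a core run. After this update the objective is at least $\sqrt{r_1}/4$, so the spike entry of $\bx_1^{k+1}$ has magnitude at most $4\kappa/\sqrt{r_1}\le4\eps^d$.

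In a mode $j\ge2$, the vector to be truncated is a positive multiple of $J_j\hat\bx_j^k$, plus a multiple of $\be_n$ of magnitude at most $\kappa$. It has at most $r_j$ nonzero entries. Its norm is the new objective value, which is at least $\sqrt{r_1}/4$. Thus $|\xi_{j,k+1}|\le4\eps^d\le2\eps$, and the claim follows.

\emph{Proof of (i).} For $k=0$, the vector $\bx_2^0$ vanishes on the core positions, while $\bx_2^1$ has norm at least $1/2$ there. For $k=1$, the vector $\bx_1^1$ vanishes on the core slices, while $\bx_1^2$ has norm at least $1/2$ there. For $2\le k\le T(N)$, apply Proposition \ref{prop:core}(ii) to the core sweeps $k-1$ and $k$. They use the instructions $i_{k-1}$ and $i_k$, which have different phases. Hence
\[
\|\bx_1^{k+1}-\bx_1^k\|^2\ge\frac{2\,(1-16\eps^{2d})}{30}\ge\frac1{16}.
\]
For $1\le k\le T(N)+1$, the same proposition bounds the scores of the core slices at the $k$-th iterate by $3$. The objective there is thus at most $3\sqrt{r_1}+\kappa\le4\sqrt{r_1}$, and by monotonicity this also holds for $k=0$. Lemma \ref{lem:opt} and \eqref{eq:Gammalarge} give (i) with $C=4/c_d$.

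\emph{Proof of (ii).} By Proposition \ref{prop:core}(iii), in the core run the scores of the final slices tend to $\Gamma$, and the other scores tend to $\beta^3$ or $0$. Since $\Gamma/2>\kappa$, the run on $\A_N$ eventually retains exactly the $r_1$ final slices. From then on $\xi_{j,k}=0$ in \eqref{eq:lift}. All factors therefore converge, and the limiting value is $\sqrt{r_1}\,\Gamma=\vopt$.
\end{proof}

\begin{remark}
A poor ratio by itself is easy to obtain. Take an all-one $r_1\times\cdots\times r_d$ block and, on disjoint indices, one entry slightly larger than $\sqrt{r_d}$. Algorithm A selects this entry and AM never leaves it, so the bound of Algorithm A is attained in the limit. In that example the failure is visible after one sweep. The point of Theorem \ref{th:main} is that failure cannot be distinguished from eventual success. The theorem says nothing about the tightness of the dimension-dependent bounds of Algorithms B--D.
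\end{remark}

\section{Termination and Limiting Values}\label{sec:termination}

We first draw the consequences of Theorem \ref{th:main}.

\begin{corollary}\label{cor:undecidable}
Fix $d,r_1,\ldots,r_d,n$ and $C$ as in Theorem \ref{th:main}, a tolerance $0<\tol<1/4$, and one of Algorithms A--D as the initializer. For exact AM on rational tensors of this size, the following hold.
\begin{enumerate}
\item[(i)] It is undecidable whether AM stops.
\item[(ii)] No computable function of the input bounds the number of sweeps on all inputs on which AM stops.
\item[(iii)] No algorithm computes, for every input, a rational number $\hat v$ with
\[
\hat v\le v^\infty\le\frac{\sqrt{r_1\cdots r_{d-1}}}{2C}\;\hat v .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{th:main}, AM stops on $\A_N$ if and only if $T(N)<\infty$, and in that case it needs more than $T(N)$ sweeps. So (i) and (ii) follow from Theorem \ref{th:minsky}. For (iii), put $V=C\vopt/\sqrt{r_1\cdots r_{d-1}}$, which does not depend on $N$ by Lemma \ref{lem:opt}. If $T(N)=\infty$, then $\hat v\le V$. If $T(N)<\infty$, then $v^\infty=\vopt$ and $\hat v\ge2V$. Comparing $\hat v$ with a fixed rational number between $V$ and $2V$ would decide halting.
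\end{proof}

Part (iii) should be compared with \eqref{eq:boundA}. Algorithm A makes one pass over the tensor and estimates $v^\infty$ within the factor $\sqrt{r_1\cdots r_{d-1}}$. No amount of computation divides this factor by $2C$.

We next show that non-termination requires both sparsity and $d\ge3$. The dense case follows from the usual sufficient increase estimate; compare \cite{uschmajew}.

\begin{proposition}\label{prop:dense}
Let $r_j=n_j$ for all $j$, and start AM from the output of Algorithm A. Then at most $\tol^{-2}\ln(n_1\cdots n_{d-1})$ sweeps violate \eqref{eq:stop}.
\end{proposition}
\begin{proof}
When $\bx_j^k$ is replaced by $\bx_j^{k+1}$, the old objective value equals the new one times $(\bx_j^k)^\top\bx_j^{k+1}=1-\|\bx_j^{k+1}-\bx_j^k\|^2/2$. A sweep that violates \eqref{eq:stop} therefore multiplies the objective by at least $\exp(\tol^2/2)$. Now use \eqref{eq:boundA}.
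\end{proof}

With truncation this estimate fails, even for matrices, because a change of support can be a long step with no gain. For matrices the tie-breaking rule takes its place.

\begin{proposition}\label{prop:matrix}
Let $d=2$. For all sparsity levels, every $\tol>0$, and every feasible starting point with positive value, AM stops.
\end{proposition}
\begin{proof}
Denote the matrix by $A$ and the iterates by $\bx^k,\by^k$, and put $\lambda=v^\infty>0$ and $L=n_1^2+n_2^2+1$. Pass to a subsequence of indices $k$ along which, for each $0\le l\le L$, the pair $(\bx^{k+l},\by^{k+l})$ converges to some $(\bx_l,\by_l)$, and the sets of $r_1$ and $r_2$ positions retained in computing it are fixed sets $S_l$ and $U_l$. Write $\mathbf a_S$ for $\mathbf a$ with the entries outside $S$ set to zero. By continuity,
\[
\bx_l^\top A\by_l=\|\trunc{A\by_l}{r_1}\|=\|\trunc{A^\top\bx_l}{r_2}\|=\lambda\quad(l\le L),\qquad\bx_{l+1}^\top A\by_l=\lambda\quad(l<L).
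\]
Equality in the Cauchy--Schwarz inequality gives, for $l<L$,
\begin{equation}\label{eq:limit}
\lambda\bx_l=(A\by_l)_{S_l},\qquad\lambda\bx_{l+1}=(A\by_l)_{S_{l+1}},\qquad\lambda\by_l=(A^\top\bx_l)_{U_l}=(A^\top\bx_{l+1})_{U_l}.
\end{equation}
In particular, both $S_l$ and $S_{l+1}$ select $r_1$ entries of $A\by_l$ of largest magnitude. So the $r_1$-th largest magnitude $\tau$ of an entry of $\bx_l$ does not depend on $l$. Moreover, $\bx_{l+1}-\bx_l$ vanishes outside the symmetric difference of $S_l$ and $S_{l+1}$, and its entries there have magnitude $\tau$. If $\tau=0$, then all $\bx_l$ are equal.

Suppose that $\tau>0$ and $S_{l+1}\ne S_l$, and put $\mathbf g=A\by^{k+l}$. Since $\by^{k+l}$ is supported in $U_l$, the last identity in \eqref{eq:limit} gives $(\bx_{l+1}-\bx_l)^\top\mathbf g=0$. For large $k$, the signs of $\mathbf g$ and $A\by_l$ agree on the symmetric difference, and so
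\[
\sum\nolimits_{i\in S_{l+1}\setminus S_l}|g_i|=\sum\nolimits_{i\in S_l\setminus S_{l+1}}|g_i| .
\]
The two sums have equally many terms. Each term on the left is at least each term on the right, because $S_{l+1}$ is the set retained from $\mathbf g$. Hence all the terms are equal. By the tie-breaking rule, the sum of the indices in $S_{l+1}$ is then smaller than that in $S_l$.

It follows that $\bx_{l+1}\ne\bx_l$ for at most $n_1^2$ values of $l$. Exchanging the two modes shows that $\by_{l+1}\ne\by_l$ for at most $n_2^2$ values of $l$. For some $l<L$ neither vector changes, and \eqref{eq:stop} holds at the index $k+l$ for large $k$ in the subsequence.
\end{proof}

This proof explains where the third mode is used. For a matrix, stationarity forces the total score of the entering slices to equal that of the leaving slices exactly. For a third-order tensor, it forces this only to first order in the perturbations, and the second-order terms $\bv^\top B_i\bw$ remain free to carry out a computation. Table \ref{tab:summary} collects the three cases.

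\begin{table}[htbp]
\centering
\caption{Termination of exact AM initialized by Algorithm A, with $0<\tol<1/4$.}\label{tab:summary}
\smallskip
\begin{tabular}{lll}
\toprule
Setting & Does AM stop? & Number of sweeps\\
\midrule
No sparsity, any order & always & $\le1+\tol^{-2}\ln(n_1\cdots n_{d-1})$\\
Matrices, any sparsity & always & finite\\
$d\ge3$, $r_j\ge r_0$, $n$ large & undecidable & no computable bound\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusions}

For tensors of order at least three, with large sparsity levels and a dimension that is large in terms of them, exact AM can carry out an arbitrary computation, even when it is started by one of the approximation algorithms of \cite{mao}. The savings in iterations observed there thus have no worst-case counterpart, and the ratio of Algorithm A has the best possible order as an estimate of the value that AM reaches.

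The examples rely on exact ties and on exponentially small quantities, so they do not describe floating-point runs or typical data. They also concern the unmodified method. If each update maximizes the objective minus $\gamma\|\bx_j-\bx_j^k\|^2$ for some $\gamma>0$, then every sweep that violates \eqref{eq:stop} gains at least $\gamma\cdot\tol^2$, and the method stops. Our results show that a safeguard of some kind is needed to guarantee termination. It remains open whether unmodified AM stops after polynomially many sweeps on randomly perturbed tensors, and how small the dimensions and sparsity levels in Theorem \ref{th:main} can be.

\end{document}
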